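# On Agnostic Linear Prediction with Exponentially Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

*Structured prediction* maps an input to a composite output, such as a label set, a ranking or a sequence. Under the exact-match loss, one wrong component spoils the whole prediction. We study agnostic learning of predictors whose output is determined by $m$ halfspaces. There are two obvious approaches: (a) learning the halfspaces separately, which may pay for one corrupted example $m$ times; (b) treating every output as a class, which takes exponential time. In this paper, we show that both costs can be avoided. For every fixed $\alpha>0$, we reach error $(1+\alpha)\,\mathrm{opt}+\varepsilon$ under Gaussian inputs in time polynomial in the dimension, $m$ and $1/\varepsilon$. The same holds for every input distribution whose density is at most a polynomial multiple of the Gaussian density. The result covers multi-label classification, label ranking, top-$r$ prediction and sequence labeling. For ordinary $k$-class classification, the best published polynomial-time guarantee was $\widetilde O(k\,\mathrm{opt})+\varepsilon$. Known lower bounds for a single halfspace rule out $\alpha=0$.

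## 1 Introduction

Linear scores are the last step of most classifiers. In many applications they produce an object with many parts: the set of tags of an image, an ordering of documents, or one label for each position of a sequence. Such annotations are often corrupted, and a single bad annotation can be wrong in many parts at once.

*Agnostic learning* makes no assumption on the corruption. It asks for an error comparable to $\mathrm{opt}$, the error of the best predictor in a given class. For one halfspace under Gaussian inputs, error $O(\mathrm{opt})+\varepsilon$ is achievable in polynomial time [1, 11]. With more outputs, the published guarantees degrade. Diakonikolas, Iakovidis and Ma [7] asked what error can be achieved in time $\mathrm{poly}(d,k,1/\varepsilon)$ for $k$-class linear classifiers under Gaussian inputs. They obtained $\widetilde O(k^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$, which was later improved to $\widetilde O(k\,\mathrm{opt})+\varepsilon$ [8].

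Structured outputs make the question harder, because a running time polynomial in the number of classes is no longer useful. Typically no output appears twice in the training set. Learning the parts separately is efficient, but a union bound then multiplies the error by the number of parts. Must an efficient learner lose more as the output grows?

In this paper, we show that under Gaussian inputs it need not.

**An approximation scheme.** Our learner repeatedly improves a predictor in three stages. It builds a polynomially long list of candidate outputs for each input, prunes the list to constant size, and selects one candidate. It never identifies individual corrupted examples. It discards examples in batches, and proves that only a small fraction of each batch is uncorrupted. Since weight can be discarded only once, the loss does not grow with the number of batches.

**Learning on small subpopulations.** The three stages create reweighted distributions that may look nothing like a Gaussian. They need a learner that works on an arbitrary subpopulation of mass $\tau$, with error small *relative* to $\tau$. Polynomial regression [20] would take time $d^{\mathrm{poly}(1/\tau)}$. We show that a subspace of dimension $O(\log(1/\tau))$ suffices, and we find it in time $\mathrm{poly}(d,1/\tau)$.

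**Contributions.**

- We give a polynomial-time approximation scheme for agnostic linear prediction with exponentially many outputs (Theorem 1).
- As a special case, we obtain error $(1+\alpha)\mathrm{opt}+\varepsilon$ for the question of [7] (Corollary 3).
- We give a polynomial-time agnostic learner, with any constant accuracy, for intersections of constantly many halfspaces on arbitrary Gaussian subpopulations (Theorem 4).

**Paper organization.** Section 2 reviews related work, and Section 3 sets up the problem. Section 4 describes the learner, and Section 5 states its guarantees. Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

In this section, we compare our result with earlier guarantees and credit the techniques that we use.

**Binary classification.** Error $\mathrm{opt}+\varepsilon$ for a Gaussian halfspace is achievable in time $d^{\mathrm{poly}(1/\varepsilon)}$ [20]. This dependence is necessary for statistical query algorithms [9], and polynomial time is also ruled out under a subexponential lattice assumption [10]. Constant factors are achievable in polynomial time [1, 11], and Daniely [4] gave an approximation scheme on the sphere. Without distributional assumptions, every constant factor is hard under an average-case assumption [5].

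**Multiclass classification.** Under Gaussian inputs, [6] obtains $O(\mathrm{opt})+\varepsilon$ with $d\,2^{\mathrm{poly}(k/\varepsilon)}$ samples. Besides the bound above, [7] obtains $O(\mathrm{opt})+\varepsilon$ for $k=3$. The closest work is [8], which combines binary partial learners. It obtains $\widetilde O(k\,\mathrm{opt})+\varepsilon$ in polynomial time and $O(k)\,\mathrm{opt}+\varepsilon$ in time quasi-polynomial in $k/\varepsilon$. Its results hold for all log-concave inputs, which ours do not cover.

**Structured outputs.** Linear label ranking under Gaussian inputs was studied with bounded noise in [14]. For misspecified sequence models, Rohatgi *et al.* [24] show that next-token objectives lose a factor linear in the horizon, and they give hardness results without distributional assumptions. Their models are probabilistic and their loss differs from ours. We know of no earlier polynomial-time agnostic learner for rankings, label sets or sequences whose exact-match approximation factor is independent of the output size.

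**Relevant techniques.**

- Learning a short list and then selecting from it is the strategy of [2]. Our listing stage combines the exponential loss of AdaBoost [15] with Nesterov's rounding [23]. It splits the data along a direction of large second moment, as in list-decodable estimation [3, 12].
- Our pruning rule is the Misra–Gries rule for frequent elements [22], applied to forecast probabilities.
- Our forecasts are a relative-error form of multicalibration [18] and calibrated multiaccuracy [16]. They are built by the projection argument of agnostic boosting [13].
- Growing a subspace by conditional tests follows [6]. We bound its dimension by entropy, as in the proof of Chang's inequality in [19]. We search for directions with a moment relaxation [21] of optimal transport.

## 3 Preliminaries

In this section, we define the predictors, the input distributions and the model of computation.

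### 3.1 Problem Setup

**Basic settings.** Let $D$ be a distribution on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is finite and $|\mathcal Y|\ge2$. The error of a predictor $g$ is $\mathrm{err}(g)=D\{g(x)\ne y\}$. A *halfspace* is a set $\{u\cdot x+b\ge0\}$ or its complement, with $u=0$ allowed. We also view it as a $\pm1$-valued function. A *$K$-polytope* is an intersection of at most $K$ halfspaces.

Write $\gamma_d=N(0,I_d)$. A distribution is *$B$-dominated* if its input marginal is at most $B\gamma_d$ as a measure. Gaussian inputs are the case $B=1$. Nothing is assumed about $y$ given $x$.

**Definition 1 (sign code).** A sign code consists of maps $c:\mathcal Y\to\{-1,0,1\}^m$ and $\mathrm{Dec}:\{\pm1\}^m\to\mathcal Y$ such that $\mathrm{Dec}(\sigma)=y$ whenever $\sigma$ *agrees* with $c(y)$. Here agreement means that $\sigma_l=c_l(y)$ for every $l$ with $c_l(y)\ne0$.

Any two distinct outputs $y,y'$ *conflict*: some $l$ has $c_l(y)c_l(y')=-1$. Otherwise one vector would decode to both. In particular, $c(y)\neq0$.

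**Definition 2 (clean examples).** Let $h=(h_1,\dots,h_m)$ be a tuple of halfspaces. An example $(x,y)$ is *clean* for $h$ if $h(x)$ agrees with $c(y)$. We put
$$\mathrm{opt}=\inf_h D\{(x,y)\text{ is not clean for }h\}.$$

**Examples.** In the table, there are $k$ labels with affine scores, and ties are broken by index. The coordinate $ij$, for $i<j$, stands for the halfspace on which $i$ beats $j$.

| Task | Number of outputs | $m$ | Code |
|---|---|---|---|
| Multi-label (sign of each score) | $2^k$ | $k$ | $c(y)=y$ |
| Ranking (sort the scores) | $k!$ | $\binom k2$ | $c_{ij}(y)=1$ if $i$ precedes $j$, else $-1$ |
| Top-$r$ set | $\binom kr$ | $\binom k2$ | $c_{ij}(y)=\mathbf 1[i\in y]-\mathbf 1[j\in y]$ |
| Multiclass | $k$ | $\binom k2$ | the top-1 code |
| Sequence of length $H$ | $k^H$ | at most $Hk^3$ | the top-1 code of $y_t$ in block $(t,y_{t-1})$ for each $t$, and zero elsewhere |

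In the last row, each token is chosen by a $k$-class linear classifier that depends on the position and on the previous token. Rankings and sets are decoded by counting wins. For instance, a member of a top-$r$ set has at least $k-r$ wins, and a non-member has fewer. Sequences are decoded from left to right.

In each row, every example that a predictor $f$ gets right is clean for the halfspaces of $f$. Hence $\mathrm{opt}\le\inf_f\mathrm{err}(f)$.

### 3.2 Conventions

We count operations on real numbers, and a call to $c$ or $\mathrm{Dec}$ is one step. Semidefinite programs and eigendecompositions are needed only to inverse-polynomial accuracy, and we suppress their numerical errors. Functions are stored as programs that reuse values already computed, so evaluation costs add over the steps of an algorithm.

Every estimate uses fresh samples. To *check* $q\ge\tau$ means to run a sampling test that answers yes if $q\ge\tau$ and no if $q<\tau/2$. There are polynomially many randomized steps, and the cost of each is polynomial in the logarithm of its inverse failure probability. We therefore argue on the event that all of them succeed. Constants and degrees of polynomials may depend on the parameters that are called *fixed*.

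## 4 Methodology

In this section, we introduce calibrated forecasts and then the three stages that improve a predictor.

### 4.1 Calibrated Forecasts

A *forecasting task* consists of the following efficiently computable objects:

- a weight $w(x,y)\in[0,1]$;
- a target $\Phi(x,y)\in\mathcal P$, where $\mathcal P$ is the probability simplex or the unit $\ell_1$-ball of $\mathbb R^N$;
- at most two tests $T:\mathcal P\to[-1,1]^N$;
- a partition of $\mathbb R^d$ into $J$ cells.

A map $F:\mathbb R^d\to\{0,1\}^N$ is *$K$-simple* if, on each cell, each coordinate of $F$ coincides with the indicator of a $K$-polytope.

**Definition 3 (calibration).** A forecast $p:\mathbb R^d\to\mathcal P$ is *$(K,\zeta,\nu)$-calibrated* if, for each test $T$, the residual $\mathbf r$ with coordinates $\mathbf r_j=w\,T_j(p(x))\,(\Phi_j-p_j(x))$ satisfies
$$\Big|\mathbb E\sum\nolimits_j\mathbf r_j\Big|\le\nu, \tag{1}$$
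$$|\mathbb E\langle \mathbf r,F(x)\rangle|\le\zeta\,\mathbb E\|\mathbf r\|_1+\nu\quad\text{for every $K$-simple }F. \tag{2}$$

The parameters $K$ and $\zeta$ will be constants, and $\nu$ will be inverse-polynomial. It is essential that $\zeta$ multiplies the size of the residual in (2).

### 4.2 Improving a Predictor

Fix $\zeta\in(0,1/14]$, put $s=\lceil1/\zeta\rceil$, and let $\nu\in(0,1)$. Let $g$ be the current predictor, and let $W_0=\{(x,y):g(x)\ne y\}$.

**Stage 1: listing.** Put
$$\beta=\sqrt{\zeta/8},\qquad t_0=\lceil(32/\zeta)\ln(2m)\rceil,\qquad \mu_0=(\nu/2)(\zeta/32)^{t_0}.$$
For a matrix $p$, let $G(p)$ maximize $\langle p,G\rangle$ within $\zeta/8$ over positive semidefinite matrices $G$ with unit diagonal.

Start with $R=W_0$. While the check $D(R)\ge\nu$ answers yes, perform the following *pass*. Set $W=R$, initialize a score function $\phi:\mathbb R^d\to\mathbb R^m$ to zero, and repeat these steps $t_0$ times.

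1. Define
$$\ell(x,y)=\sum_{l:\,c_l(y)\ne0}e^{-c_l(y)\phi_l(x)},\qquad v_l(x,y)=\frac{c_l(y)\,e^{-c_l(y)\phi_l(x)}}{\ell(x,y)}.$$
Note that $\|v\|_1=1$.
2. Compute a $(2,\zeta/32,\zeta\mu_0/40)$-calibrated forecast $p$. Use the weight $\mathbf 1_W$, the target $vv^\top$ in the unit $\ell_1$-ball, the tests $T\equiv\mathbf 1$ and $T=G$, and a single cell.
3. Draw several independent vectors $Z\sim\gamma_m$. For each of them and each choice of sign, put
$$\sigma(x)=\pm\,\mathrm{sign}\big(G(p(x))^{1/2}Z\big),\qquad W'=W\cap\{\langle v,\sigma\rangle\ge\beta\},$$
and check $D(W')/D(W)\ge\zeta/16$.
4. If some check answers yes, use that $\sigma$ to set $W\leftarrow W'$ and $\phi\leftarrow\phi+(\beta/2)\sigma$. Otherwise, *abort* the pass.

If the pass is not aborted, record $W$ and the predictor $\mathrm{Dec}(\mathrm{sign}\,\phi(x))$. In either case, remove $W$ from $R$. Call the recorded pairs $(W_1,g_1),\dots,(W_M,g_M)$.

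**Stage 2: pruning.** For each $x$ we keep a *shortlist* of $s+1$ slots. A slot is empty or holds an output, and occupied slots hold distinct outputs. Let $\Phi(x,y)=e_j$ if $y$ is in slot $j$, and set $\Phi(x,y)=e_1$ if $y$ is absent. Absent outputs will always have weight zero.

For two occupied slots $j,j'$, let $l(j,j')$ be the first coordinate at which their outputs conflict. Partition the inputs according to the occupied slots, these coordinates, and the signs of the codes at them. There are at most $2^{s+1}(2m)^{(s+1)^2}$ cells.

Start with empty slots and $w=0$. For $t=1,\dots,M$, do the following.

1. Put $g_t(x)$ in an empty slot unless it is already present, and add $\mathbf 1_{W_t}$ to $w$.
2. Compute an $(s,\zeta,\nu/(3M))$-calibrated forecast $p$ of $\Phi$ in the simplex. Use the weight $w$, the cells above, and the test $T_j(p)=\theta(p)/p_j$, where $\theta(p)=\min_i p_i$ and $0/0=1$.
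3. If $y$ is in slot $j$, multiply $w(x,y)$ by $1-T_j(p(x))$. Then empty the first slot that minimizes $p_j(x)$.

Step 3 treats all candidates equally: each loses the same forecast probability $\theta$.

**Stage 3: selection.** Add $g(x)$ to the shortlist unless it is already present. Let $\hat\jmath(p)$ be the first maximizer of $p_j$. Compute an $(s,\zeta,\nu)$-calibrated forecast $p$ of $\Phi$, with cells as in Stage 2. Use the weight $\mathbf 1[y\text{ is on the shortlist}]$ and the tests $T\equiv\mathbf 1$ and $T(p)=e_{\hat\jmath(p)}$. The new predictor $g'(x)$ is the output in slot $\hat\jmath(p(x))$, or $g(x)$ if that slot is empty.

## 5 Theoretical Results

In this section, we state the approximation scheme and then the guarantees on which it rests.

### 5.1 The Approximation Scheme

**Theorem 1.** *Fix $\alpha\in(0,1]$. There is an algorithm that receives a sign code with $m$ coordinates, numbers $B\ge1$ and $\varepsilon,\delta\in(0,1)$, and samples from a $B$-dominated distribution. It runs in time $\mathrm{poly}(d,m,B,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it returns a predictor $g$, computable in the same time, such that*
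$$\mathrm{err}(g)\le(1+\alpha)\,\mathrm{opt}+\varepsilon .$$

The number of outputs appears in neither the running time nor the error. Applying the theorem to the codes of Section 3.1 gives two corollaries.

**Corollary 2.** *Under $B$-dominated inputs, linear multi-label classifiers, rankings, top-$r$ predictors and the sequence predictors of Section 3.1 can be learned to exact-match error $(1+\alpha)\inf_f\mathrm{err}(f)+\varepsilon$. For fixed $\alpha$, the time is polynomial in $d,k,B,1/\varepsilon$ and, for sequences, $H$.*

**Corollary 3.** *Under Gaussian inputs, $k$-class linear classifiers can be agnostically learned to error $(1+\alpha)\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(d,k,1/\varepsilon)$, for every fixed $\alpha>0$.*

### 5.2 Learning on Subpopulations

**Theorem 4.** *Fix $K\ge1$ and $\zeta\in(0,1)$. There is an algorithm that receives $L\ge1$ and samples from an $e^L$-dominated distribution of $(x,z)\in\mathbb R^d\times\{\pm1\}$. It runs in time $\mathrm{poly}(d,e^L,\log(1/\delta))$. With probability at least $1-\delta$, it returns a $K$-polytope $\hat A$ such that*
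$$\mathbb E[z\mathbf 1_{\hat A}(x)]\ge\mathbb E[z\mathbf 1_A(x)]-\zeta\quad\text{for every $K$-polytope }A.$$

No margin is assumed, and the distribution may be concentrated within distance about $e^{-L}$ of the boundary of $A$. This theorem is the only place where we use the Gaussian. It supplies all the forecasts in Section 4.

**Lemma 5.** *Fix $K$ and $\zeta$. Under a $B$-dominated distribution, a $(K,\zeta,\nu)$-calibrated forecast can be computed in time polynomial in $d,B,N,J,1/\nu$ and the cost of evaluating the objects of the task.*

### 5.3 Guarantees of the Three Stages

Choose a tuple $h$ of halfspaces, unknown to the learner. Let $\mathcal C$ be its set of clean examples, and put $\eta=1-D(\mathcal C)$.

**Lemma 6 (listing).** *Stage 1 makes at most $1/\mu_0=\mathrm{poly}(m,1/\nu)$ passes. The sets $W_1,\dots,W_M$ are disjoint subsets of $W_0$, and $g_t(x)=y$ on $W_t$. Their union $U$ satisfies*
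$$D\big(\mathcal C\cap(W_0\setminus U)\big)\le\zeta D(W_0\setminus U)+\nu.$$

**Lemma 7 (pruning).** *After Stage 2, the clean examples in $U$ whose output is missing from the shortlist have mass at most $3\zeta D(U)+\nu$.*

**Lemma 8 (selection).** *The new predictor satisfies*
$$(1-4\zeta)\,\mathrm{err}(g')\le\eta+3\zeta\,\mathrm{err}(g)+5\nu.$$

**Remarks.**

- The factor $1+\alpha$ cannot be replaced by $1$, even for $m=B=1$, in the statistical query model or under the lattice assumption of [10]. In the statistical query model, the degree of the polynomial must also grow as $\alpha\to0$ [9].
- The learner is improper. Its output is a polynomial-size program, and need not be a linear predictor.
- The degree of our polynomial is a large function of $\alpha$, and one constant is obtained by compactness. We make no claim of practical efficiency.

## 6 Conclusion

In this paper, we showed that under Gaussian-dominated inputs, agnostic linear prediction has a polynomial-time approximation scheme even when there are exponentially many outputs. The proof combines a learner for small subpopulations with a pruning rule whose loss is proportional to the weight it discards. It remains open whether Theorem 4, and hence Theorem 1, extends to all log-concave reference measures. Our framework also leaves out predictors, such as maximum-weight matchings, whose natural sign codes have exponential length.

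## Appendix A: Proof of Theorem 4

We use two published results.

- **Talagrand's inequality [25].** If $X$ has law $P$ on $\mathbb R^n$, there is a coupling with $Y\sim\gamma_n$ such that $\mathbb E|X-Y|^2\le2\,\mathrm{KL}(P\|\gamma_n)$. If $P\le e^L\gamma_n$, the right side is at most $2L$.
- **The $\varepsilon$-net theorem [17].** Fix $\rho>0$. For a class of VC dimension $v\ge1$, a sample of size $O(v)$ meets every member of probability at least $\rho$, with probability at least $1/2$.

### A.1 Outside a Small Subspace, Every Direction Looks Gaussian

**Lemma 9.** *Fix $\Lambda,\rho>0$. Given samples of $X\in\mathbb R^n$ with law at most $e^L\gamma_n$, one can find in time $\mathrm{poly}(n,L)$ a subspace $S$ of dimension $O(L)$ such that*
$$\big|\mathbb E e^{i\xi\cdot X}-e^{-|\xi|^2/2}\big|\le\rho\qquad\text{whenever }\xi\perp S\text{ and }|\xi|\le\Lambda .$$

*Proof.* Put $b=\rho/5$. Choose an integer $q\ge1$ with $2\Lambda^{2q}/(2^qq!)\le b$, and put $\kappa=b/\big(e(1+\Lambda\sqrt n)^{2q}\big)$.

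Draw $X_1,\dots,X_N$, with $N=\mathrm{poly}(n,L)$. Talagrand's inequality gives $\mathbb E|X|^2\le2n+4L$. By Rademacher contraction and McDiarmid's inequality, the empirical characteristic function is then within $b$ of the true one throughout the ball $|\xi|\le\Lambda$.

We seek linear functionals $\mathcal L_1,\dots,\mathcal L_N$ on the polynomials of degree at most $2q$ in $u\in\mathbb R^n$, subject to these constraints:

- $\mathcal L_a(1)=1$, and $\mathcal L_a(f^2)\ge0$ whenever $\deg f\le q$;
- $\big|\frac1N\sum_a\mathcal L_a(f)-\mathbb E_{\gamma_n}f\big|\le\kappa$ for each monomial $f$ of degree at most $2q$;
- $\frac1N\sum_a\mathcal L_a(|u-X_a|^2)\le20L$.

This is a semidefinite program of polynomial size with a bounded feasible region.

To see that it is feasible, couple each $X_a$ independently with a Gaussian $Y_a$ as in Talagrand's inequality, and let $\mathcal L_a$ be evaluation at $Y_a$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ the last two constraints hold with $\kappa/2$ and $10L$. Mixing in a little of $\mathbb E_{\gamma_n}$ gives a strictly feasible point. We repeat with new samples until a solution is found.

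For any solution, the matrix
$$\Gamma=\frac1N\sum_a\mathcal L_a\big((u-X_a)(u-X_a)^\top\big)$$
is positive semidefinite and has trace at most $20L$. Let $S$ be spanned by its eigenvectors with eigenvalue above $4b^2/\Lambda^2$. Then $\dim S=O(L)$, and every $\xi$ in the statement has $\xi^\top\Gamma\xi\le4b^2$.

Take such a $\xi$ and a phase $\vartheta$. Let $Q(t)$ be the Taylor polynomial of $\cos(t+\vartheta)$ at zero of degree $2q-1$, plus $t^{2q}/(2q)!$. Then
$$0\le Q(t)-\cos(t+\vartheta)\le2t^{2q}/(2q)!\,.$$
The cosine is 1-Lipschitz, and $|t|\le b+t^2/(4b)$. Hence, for all real $t$,
$$Q(t)+b+\frac{(t-\xi\cdot X_a)^2}{4b}-\cos(\xi\cdot X_a+\vartheta)\ge0 .$$
The left side is a nonnegative univariate polynomial of degree $2q$, so it is a sum of squares of polynomials of degree at most $q$. Substitute $t=\xi\cdot u$, apply $\mathcal L_a$, and average over $a$:
$$\frac1N\sum_a\cos(\xi\cdot X_a+\vartheta)\le\frac1N\sum_a\mathcal L_a\big(Q(\xi\cdot u)\big)+2b .$$

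The coefficient of $t^j$ in $Q$ has absolute value at most $1/j!$. So the coefficients of $Q(\xi\cdot u)$ have absolute sum at most $e(1+\Lambda\sqrt n)^{2q}$. By the moment constraints and the choice of $q$, the right side above is at most
$$\mathbb E_{\gamma_n}Q(\xi\cdot u)+3b\le\mathbb E_{\gamma_n}\cos(\xi\cdot u+\vartheta)+4b .$$
Adding the sampling error $b$ and maximizing over $\vartheta$ proves the lemma. ∎

### A.2 Finding a Non-Gaussian Direction

A non-Gaussian direction need not lie inside $S$. The next lemma searches for one by applying Lemma 9 repeatedly.

**Lemma 10.** *Fix $\Lambda,\rho>0$. Let $(X,a)\in\mathbb R^n\times[0,1]$ be random, where $X$ has law at most $e^L\gamma_n$ and $\mathbb EXX^\top\preceq9I$. Put*
$$\Delta(\xi)=e^{|\xi|^2/2}\,\mathbb E[ae^{i\xi\cdot X}]-\mathbb E a .$$
*From samples, one can find in time $\mathrm{poly}(n,e^L)$ a list of vectors of norm at most $\Lambda$ such that every $\xi$ with $|\xi|\le\Lambda$ has some $\xi'$ on the list with $|\Delta(\xi)-\Delta(\xi')|\le\rho$.*

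*Proof.* Put $\omega=\rho e^{-\Lambda^2/2}/(16+2\Lambda)$ and $\chi(\xi)=\mathbb E[ae^{i\xi\cdot X}]$. The function $\chi$ is 3-Lipschitz, and $|\chi|\le1$.

Given a vector $\xi'$, consider the three distributions obtained by reweighting with
$$1,\qquad 2+a\cos(\xi'\cdot X),\qquad 2+a\sin(\xi'\cdot X)$$
and normalizing. Under each of them, $X$ has law at most $3e^L\gamma_n$ and can be sampled by rejection. Apply Lemma 9 to each with accuracy $\omega$, and let $S(\xi')$ be the sum of the three subspaces.

Each of $a\cos(\xi'\cdot X)$ and $a\sin(\xi'\cdot X)$ is a weight of mean at most 3, minus twice the weight 1. Each therefore contributes an error of at most $5\omega$, and
$$\big|\chi(\xi'+\lambda)-\chi(\xi')e^{-|\lambda|^2/2}\big|\le10\omega\qquad\text{for }\lambda\perp S(\xi'),\ |\lambda|\le\Lambda. \tag{3}$$

Build a tree of subspaces of depth $\lceil\Lambda^2/\omega^2\rceil$, with root $\{0\}$. At a node $V$, take an $\omega$-net inside the ball of radius $\Lambda$ in $V$. Put every net point $\xi'$ on the list, and create the child $V+S(\xi')$. The depth is constant, so every node has dimension $O(L)$. Thus each net, and the whole tree, has size $e^{O(L)}$.

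Given $\xi$, follow a path $V_0\subseteq V_1\subseteq\cdots$ as follows. Let $\xi_j$ be the projection of $\xi$ onto $V_j$, and move to the child of a net point within $\omega$ of $\xi_j$. The increments $\xi_{j+1}-\xi_j$ are orthogonal, and their squared norms sum to at most $\Lambda^2$. So $|\xi_{j+1}-\xi_j|\le\omega$ for some $j$.

Let $\xi'$ be the net point chosen at that step, and let $\lambda=\xi-\xi_{j+1}$. Then $|\xi'-\xi_{j+1}|\le2\omega$ and $\lambda\perp S(\xi')$. By (3) and the Lipschitz bound,
$$|\chi(\xi)-\chi(\xi')e^{-|\lambda|^2/2}|\le16\omega.$$
Since $|\xi|^2=|\xi_{j+1}|^2+|\lambda|^2$, we conclude that
$$|\Delta(\xi)-\Delta(\xi')|\le16\omega e^{\Lambda^2/2}+\big|e^{|\xi_{j+1}|^2/2}-e^{|\xi'|^2/2}\big|\le(16+2\Lambda)\,\omega e^{\Lambda^2/2}=\rho .\qquad∎$$

### A.3 Growing the Subspace

An *orthant* is a product of open or closed intervals unbounded above, with infinite thresholds allowed.

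**Lemma 11.** *For every $K$ and $\omega>0$, there are $\Lambda,\rho_0>0$ with the following property. Let $Y$ be a random vector of dimension at most $K$, and let $\Sigma\succeq0$ have unit diagonal. If $|\mathbb Ee^{it\cdot Y}-e^{-t^\top\Sigma t/2}|\le\rho_0$ for all $\|t\|_1\le\Lambda$, then $Y$ and $N(0,\Sigma)$ give every orthant the same probability within $\omega$.*

*Proof.* Otherwise there are counterexamples $(Y_n,\Sigma_n)$ with $\Lambda=n$ and $\rho_0=1/n$. Along a subsequence, the dimension is constant and $\Sigma_n\to\Sigma$. By Lévy's continuity theorem, both $Y_n$ and $N(0,\Sigma_n)$ converge weakly to $N(0,\Sigma)$. This limit has continuous one-dimensional marginals, so both convergences are uniform over orthants. This is a contradiction. ∎

*Proof of Theorem 4.* Put $\omega=\zeta/8$, and choose an even integer $N_0\ge4K/\zeta$. Take $\Lambda$ and $\rho_0$ from Lemma 11, and put
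$$\rho=\min\Big\{\frac{\rho_0\,\omega}{16KN_0^K},\ \frac{\zeta}{4K}\Big\}.$$
Write $x_V$ for the projection of $x$ onto a subspace $V$. A halfspace *of $V$* is one that depends only on $x_V$.

**Initialization.** Estimate $\mathbb Exx^\top$ within 1 in operator norm. Let $V$ be spanned by the eigenvectors of the estimate with eigenvalue above 5. Unit vectors in $V$ have second moment at least 4, and those in $V^\perp$ have second moment at most 6. By Jensen's inequality and domination,
$$\dim V\le\tfrac14\mathbb E|x_V|^2\le\ln\mathbb Ee^{|x_V|^2/4}\le L+\tfrac{\ln2}2\dim V .$$
Hence $\dim V\le2L$.

**One round.** First build a family $\mathcal H$ of halfspaces of $V$ such that every halfspace of $V$ differs from some member on a set of probability at most $\rho$. To do so, draw $O(\dim V+1)$ points. For each labeling of them that a halfspace of $V$ realizes, keep one such halfspace. The $\varepsilon$-net theorem, applied to symmetric differences, shows that this succeeds with probability at least $1/2$. We take the union over independent repetitions. Enumerating the labelings and solving their linear programs takes $e^{O(\dim V+1)}$ operations per repetition.

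Next, consider every weight $a=\mathbf 1_C(x)\mathbf 1[z=z_0]$, where $z_0=\pm1$ and $C$ is an intersection of at most $2K$ members of $\mathcal H$. Apply Lemma 10 to $(x_{V^\perp},a)$, and check $|\Delta(\xi')|\ge2\rho$ for each listed $\xi'$. If some check answers yes, add that one vector $\xi'$ to $V$ and start a new round. Otherwise, stop.

**The number of rounds.** Define
$$\mathcal I(V)=\mathrm{KL}\big(\mathrm{law}(x_V,z)\,\big\|\,\gamma_V\otimes\mathrm{law}(z)\big).$$
This is $\mathrm{KL}(\mathrm{law}(x_V)\|\gamma_V)$ plus the mutual information of $x_V$ and $z$. So $0\le\mathcal I(V)\le L+\ln2$.

Suppose $\xi'$ is added. Then $|\Delta(\xi')|\ge\rho$, so $\xi'\neq0$. Put $u=\xi'/|\xi'|$. By the chain rule, $\mathcal I$ increases by
$$\mathrm{KL}\big(\mathrm{law}(x_V,z,u\cdot x)\,\big\|\,\mathrm{law}(x_V,z)\otimes\gamma_1\big).$$
The function $ae^{i\xi'\cdot x}$ has modulus at most 1, and its means under these two laws differ by at least $\rho e^{-\Lambda^2/2}$. By Pinsker's inequality, the increase is at least $\rho^2e^{-\Lambda^2}/2$. Thus there are $O(L)$ rounds and $\dim V=O(L)$ throughout. This gives the claimed running time.

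**The final subspace suffices.** At termination, $|\Delta(\xi)|\le3\rho$ for every tested weight and every $\xi\in V^\perp$ with $|\xi|\le\Lambda$. Let $C$ be any intersection of at most $2K$ halfspaces of $V$. It differs from a tested set by probability at most $2K\rho$. So, for all these $\xi$,
$$\Big|\mathbb E\big[\mathbf 1_C\mathbf 1[z=z_0]\,(e^{i\xi\cdot x}-e^{-|\xi|^2/2})\big]\Big|\le3\rho+4K\rho\le8K\rho. \tag{4}$$

Up to a null set, any $K$-polytope can be written as
$$A=\{f_j(x_V)+u_j\cdot x\ge0\text{ for all }j\le K\},$$
where $f_j$ is affine, $u_j\in V^\perp$ and $|u_j|\in\{0,1\}$. Let $x'\sim\gamma_d$ be independent of $(x,z)$. Let $A'$ be the event obtained by replacing each $u_j\cdot x$ with $u_j\cdot x'$. We claim that
$$|\mathbb E[z\mathbf 1_A]-\mathbb E[z\mathbf 1_{A'}]|\le\zeta/2. \tag{5}$$

Partition $\mathbb R$ into $N_0$ intervals of equal $\gamma_1$-measure, closed on the left where finite. Zero is an endpoint. Group the examples by $z$ and by the intervals containing $f_1,\dots,f_K$. There are at most $2N_0^K$ groups, and (4) applies to each. The groups of probability below $\omega/(2N_0^K)$ contribute at most $\omega$ to (5) in total.

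Consider any other group. Each constraint with $u_j=0$ is constant on it. If one of these fails, both events are empty on the group. Otherwise, drop these constraints, and let $Y=(u_j\cdot x)_j$ collect the remaining coordinates. Apply (4) with $\xi=\sum_jt_ju_j$, and divide by the probability of the group. This shows that the conditional law of $Y$ satisfies Lemma 11, with $\Sigma$ the Gram matrix of the $u_j$.

If $f_j\in[a_j,b_j)$ on the group, then on the group
$$\{Y_j\ge-a_j\ \forall j\}\subseteq A\subseteq\{Y_j>-b_j\ \forall j\}.$$
The same holds for $A'$ with $(u_j\cdot x')_j$ in place of $Y$. The Gaussian probabilities of the two orthants differ by at most $K/N_0$. So the conditional probabilities of $A$ and $A'$ differ by at most $\omega+K/N_0$. Since $z$ is constant on each group, the left side of (5) is at most $2\omega+K/N_0\le\zeta/2$.

By (5), some value of $x'$ makes $A'$ a $K$-polytope of $V$ with correlation at least $\mathbb E[z\mathbf 1_A]-\zeta/2$. Replacing its halfspaces by members of $\mathcal H$ loses at most $K\rho\le\zeta/4$. We estimate the correlation of every intersection of $K$ members of $\mathcal H$ within $\zeta/8$ and return the best. This loses at most another $\zeta/4$. ∎

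## Appendix B: Proof of Lemma 5

Put $\nu'=\nu/(NJ)$, and start from a constant forecast. For each test $T$, coordinate $j$, cell $C$ and sign, let $\psi=\pm\mathbf r_j\mathbf 1_C$. Then $|\psi|\le2$.

Check $\mathbb E|\psi|\ge\nu'$. If the answer is no, then $\mathbb E[\psi\mathbf 1_A]\le\nu'$ for every set $A$.

If the answer is yes, sample by rejection from the distribution proportional to $|\psi|D$, and put $z=\mathrm{sign}\,\psi$. This distribution is $(4B/\nu')$-dominated. Theorem 4 returns $\hat A$ with
$$\mathbb E[\psi\mathbf 1_A]\le\mathbb E[\psi\mathbf 1_{\hat A}]+\zeta\,\mathbb E|\psi|\quad\text{for every $K$-polytope }A.$$
Now check $\mathbb E[\psi\mathbf 1_A]\ge\nu'$ for $A=\hat A$ and for $A=\mathbb R^d$. If one check answers yes, use that $A$ and the same sign to update
$$p\leftarrow\Pi_{\mathcal P}\Big(p\pm\tfrac{\nu'}2\,T_j(p)\,\mathbf 1_C\mathbf 1_A\,e_j\Big),$$
and begin the checks again. Here $\Pi_{\mathcal P}$ is Euclidean projection, applied at each $x$.

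Projection does not increase the distance to $\Phi\in\mathcal P$. So each update decreases $\mathbb E[w\|\Phi-p\|_2^2]$ by at least
$$\nu'\,\mathbb E[\psi\mathbf 1_A]-\nu'^2/4\ge\nu'^2/4 .$$
This potential starts at no more than 4, so there are at most $16/\nu'^2$ updates.

When no update is made, every $\psi$ satisfies $\mathbb E\psi\le\nu'$ and $\mathbb E[\psi\mathbf 1_A]\le\zeta\mathbb E|\psi|+\nu'$ for all $K$-polytopes $A$. Summing over coordinates and cells, for each sign, gives (1) and (2). ∎

## Appendix C: Proof of Theorem 1

### C.1 Proof of Lemma 6

A pass starts with $D(W)\ge\nu/2$, and each accepted step retains at least a $\zeta/32$ fraction of $W$. Thus $D(W)\ge\mu_0$ throughout. The removed sets are disjoint, so there are at most $1/\mu_0$ passes.

**Completed passes.** We have $e^{-t}\le1-t+t^2$ for $|t|\le1$. On $W'$, an accepted step therefore multiplies $\ell$ by at most
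$$1-\tfrac\beta2\langle v,\sigma\rangle+\tfrac{\beta^2}4\le1-\tfrac{\beta^2}4=1-\tfrac\zeta{32}.$$
Initially $\ell\le m$. After $t_0$ steps, $\ell\le1/2$ on $W$. Every term of $\ell$ is then below 1, so $\mathrm{sign}\,\phi(x)$ agrees with $c(y)$. Hence the recorded predictor outputs $y$ on $W$.

**Aborted passes.** Put $\mu=D(W)$. We show that a step is accepted whenever $D(\mathcal C\cap W)\ge\zeta\mu$.

A clean example has $\langle v,h(x)\rangle=1$. Therefore
$$\mathbb E[\mathbf 1_W\langle vv^\top,hh^\top\rangle]\ge\zeta\mu.$$
Splitting each product $h_lh_{l'}$ by the signs of its two factors writes $hh^\top$ as a signed sum of four 2-simple maps. Also $\|vv^\top-p\|_1\le2$, in the entrywise norm. So (2), with $T\equiv\mathbf 1$, gives
$$\mathbb E[\mathbf 1_W\langle p,hh^\top\rangle]\ge\zeta\mu-4\Big(\frac{2\zeta\mu}{32}+\frac{\zeta\mu}{40}\Big).$$

The matrix $hh^\top$ is feasible in the definition of $G(p)$, so replacing it by $G(p)$ loses at most $\zeta\mu/8$. By (1) with $T=G$, replacing the first argument $p$ by $vv^\top$ then loses at most $\zeta\mu/40$. Hence
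$$\mathbb E[\mathbf 1_W\,v^\top G(p)\,v]\ge\zeta\mu/2 .$$

For each $x$, Sheppard's formula gives $\mathbb E_Z\,\sigma\sigma^\top=\frac2\pi\arcsin[G]$, where the arcsine acts entrywise. Its power series has nonnegative coefficients, so the Schur product theorem gives $\arcsin[G]\succeq G$ [23]. Thus
$$\Xi=\mu^{-1}\,\mathbb E_D[\mathbf 1_W\langle v,\sigma\rangle^2]\in[0,1]$$
has mean at least $\zeta/\pi$ over $Z$. It follows that $\Xi\ge\zeta/4$ with probability at least $\zeta/\pi-\zeta/4\ge\zeta/15$. Hence $O(\zeta^{-1}\log(1/\delta'))$ draws contain such a $Z$, except with probability $\delta'$.

For this $Z$, we have $|\langle v,\sigma\rangle|\ge\beta$ on a fraction at least $\zeta/4-\beta^2=\zeta/8$ of $W$. One of the two signs gives $D(W')\ge\zeta\mu/16$, so its check answers yes.

Consequently, the set removed by an aborted pass has clean fraction below $\zeta$. The final $R$ has mass below $\nu$. These sets partition $W_0\setminus U$, which proves the bound. ∎

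### C.2 Proof of Lemma 7

We first define a map that is used only in the analysis. Given a shortlist, put $F_j(x)=1$ if slot $j$ holds an output $y_j$ and
$$h_{l(j,j')}(x)=c_{l(j,j')}(y_j)\quad\text{for every other occupied slot }j'.$$
Otherwise put $F_j(x)=0$. This map has three properties.

- **(a)** $F$ is $s$-simple. On each cell, the coordinates and signs in the definition are fixed.
- **(b)** $\sum_jF_j\le1$. Two occupied slots require opposite values of $h_{l(j,j')}$.
- **(c)** If $(x,y)$ is clean and $y$ is in slot $j$, then $F_j(x)=1$.

The sets $W_t$ are disjoint, so $0\le w\le\mathbf 1_U$ throughout Stage 2. The slot that is emptied has $T_j=1$. Thus $w$ always vanishes on absent outputs, and an empty slot is available after every step.

Consider one step, with tolerance $\nu_1=\nu/(3M)$. The weight it removes is
$$\Omega=\mathbb E\Big[w\sum\nolimits_jT_j\Phi_j\Big].$$
Since $T_jp_j=\theta$ for all $s+1$ slots, (1) gives
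$$(s+1)\,\mathbb E[w\theta]\le\Omega+\nu_1.$$
It follows that
$$\mathbb E\|\mathbf r\|_1\le\Omega+(s+1)\,\mathbb E[w\theta]\le2\Omega+\nu_1 .$$
By (c), the clean weight removed is at most $\mathbb E[w\sum_jT_j\Phi_jF_j]$. By (2), (a) and (b), this is at most
$$\mathbb E[w\theta]+\zeta(2\Omega+\nu_1)+\nu_1\le3\zeta\,\Omega+3\nu_1 .$$

The total weight ever added is $D(U)$, so the values of $\Omega$ sum to at most $D(U)$. The total clean weight removed is therefore at most $3\zeta D(U)+\nu$. An example in $U$ whose output is missing at the end has lost all its weight. This proves the lemma. ∎

### C.3 Proof of Lemma 8

Let $F$ be the map of Section C.2 for the shortlist of Stage 3. Every example outside $W_0$ has its output on this shortlist. Since $D(W_0)=\mathrm{err}(g)$, Lemmas 6 and 7 and property (c) give
$$\mathbb E[w\langle\Phi,F\rangle]\ge1-\eta-3\zeta\,\mathrm{err}(g)-2\nu. \tag{6}$$

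Put $\bar e=1-\mathbb E[w\Phi_{\hat\jmath}]$, so that $\mathrm{err}(g')\le\bar e$. By (1), with the test $e_{\hat\jmath}$,
$$|\mathbb E[w\Phi_{\hat\jmath}]-\mathbb E[wp_{\hat\jmath}]|\le\nu. \tag{7}$$
The triangle inequality through the vertex $e_{\hat\jmath}$ gives $\|\Phi-p\|_1\le2(1-\Phi_{\hat\jmath})+2(1-p_{\hat\jmath})$. With (7) and $\mathbb Ew\le1$, this yields
$$\mathbb E[w\|\Phi-p\|_1]\le4\bar e+2\nu.$$

By (b), $\langle p,F\rangle\le p_{\hat\jmath}$. So (2), with $T\equiv\mathbf 1$, and (7) give
$$\mathbb E[w\langle\Phi,F\rangle]\le\mathbb E[wp_{\hat\jmath}]+\zeta(4\bar e+2\nu)+\nu\le1-(1-4\zeta)\bar e+3\nu .$$
Comparing this with (6) proves the lemma. ∎

### C.4 Completing the Proof

Put $\zeta=\alpha/14$ and $\nu=\varepsilon/24$. For the analysis, choose $h$ with $\eta\le\mathrm{opt}+\nu$. Start from a constant predictor, and apply the three stages $\lceil\log_2(2/\varepsilon)\rceil$ times.

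The recursion in Lemma 8 has slope $3\zeta/(1-4\zeta)\le1/2$. Its fixed point is
$$\frac{\eta+5\nu}{1-7\zeta}\le(1+\alpha)(\mathrm{opt}+6\nu)\le(1+\alpha)\,\mathrm{opt}+\frac\varepsilon2 .$$
The initial error is at most 1, so the final error is at most $(1+\alpha)\mathrm{opt}+\varepsilon$.

For fixed $\alpha$, the number $s$ is constant and $t_0=O(\log(2m))$. The numbers of passes, forecast coordinates and cells, and all inverse tolerances, are polynomial in $m$ and $1/\varepsilon$. Each update in Lemma 5 appends to the stored program one polytope, one cell test, one evaluation of $T$ and one projection. Thus all programs have polynomial size, and Lemma 5 gives the claimed running time. A union bound over the randomized steps gives success probability at least $1-\delta$. ∎
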